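# The Optimal Mean-Square Exponent of Event-Triggered Consensus under Random Non-Consistent Packet Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how fast identical controllable linear agents can approach a prescribed weighted average of their uncontrolled motions, using unacknowledged broadcasts over a directed graph. Each agent has a minimum inter-event time and a budget on its average event rate. Delays are bounded. Dropouts are independent across senders and form stationary sequences with limited memory, but may be arbitrarily correlated across the receivers of a packet. We show that the infimum of the mean-square error exponent over all causal protocols is $2\alpha-\Gamma$, where $\alpha$ is the growth rate of the dynamics and $\Gamma$ is a minimum over cuts of weighted relative entropies. Thus consensus is achievable if $2\alpha<\Gamma$ and impossible if $2\alpha>\Gamma$. Agents that share a clock and know the graph and the dropout statistics can approach the limit with finite packets, whose size depends on the margin. If the graph is strongly connected, or if the dropouts of each sender are independent across links or consistent, a trigger based on one counter also approaches it, using real-valued packets.

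## I. Introduction

Event-triggered consensus protocols let each agent decide from local information when to broadcast. Such protocols are available for integrators [2], for general linear agents [3], and in many other settings [4]. Packet dropouts are commonly handled by assuming a Maximum Allowable Number of Successive Dropouts (MANSD) [5]–[7].

Garcia, Cao, and Casbeer [1] considered *non-consistent* dropouts and delays: one broadcast may reach some receivers and miss others, and the sender is not told which. They proved consensus of single integrators under a MANSD and small delays, using an error threshold together with a maximum time between events. For average consensus they required consistent dropouts and acknowledgments. They left linear dynamics for future work, and treated double integrators in [8].

These results are sufficient conditions for particular triggers. They do not say what a given unreliable network can support, how much is lost through non-consistency or missing acknowledgments, or when events are better than periodic transmission. The lack of such comparisons is emphasized in [4]. Comparisons for level triggers and noisy integrators appear in [9], [10]. Event-triggered second-moment stabilization over one lossy link is studied in [11], and consensusability with a fixed linear protocol in [12].

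The closest result to ours is that of Gupta, Dana, Hespanha, Murray, and Hassibi [13]. They allow arbitrary processing in a network of erasure links, and characterize mean-square stability by the largest probability that a cut drops all of its packets. In their model every link is used at every time step. Cut conditions for the Shannon capacity of broadcast erasure networks are given in [14].

In this paper the agents also choose when to transmit, subject to a peak rate and an average rate. For random dropouts that are independent across senders and have limited memory, we find the optimal mean-square exponent of every agent. It is governed by the most likely way for a set of agents to be cut off. An agent that can notice the outage responds at its peak rate, while an agent that cannot is held to its average rate. An agent may notice an outage indirectly, through correlated dropouts on other links. The probability that an outage stays hidden is measured by a constrained relative entropy, and this is how consistency enters the answer.

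Several tools are borrowed. The connection between error exponents and moments of unstable systems is due to Sahai and Mitter [15]. Finite packets are obtained from Schulman's tree codes [16], which were applied to consensus in [17]. Spending extra transmissions only on rare events is familiar from coding with feedback [18]. We also use a conditioning argument of Csiszár [19] and a counter modeled on Awerbuch's synchronizer [20].

Section II states the problem. Section III proves the main theorem. Section IV gives closed forms and the counter-based trigger. Section V treats average consensus, Section VI gives an example, and Section VII concludes.

## II. Preliminaries

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For a law $\mu$ on sequences over a finite alphabet, $\mu^m$ is the law of the first $m$ symbols, and $\mu(u)$ is the probability that the sequence begins with the word $u$. Relative entropy is denoted by $\mathrm{KL}$. The letters $c$ and $C$ denote constants that may change from line to line.

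### A. Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the vertices of a directed graph. A link $(j,k)$ means that agent $k$ can receive the broadcasts of agent $j$. We write $\mathcal O_j$ for the set of agents with a link from $j$, and $\mathcal N_i$ for the set of agents with a link to $i$. The *ancestors* of $i$, denoted by $\mathcal A_i$, are $i$ itself and all agents with a directed path to $i$. No link enters $\mathcal A_i$ from outside.

### B. Problem Statement

The agents are described by
$$\dot x_i=Ax_i+Bu_i+w_i,\qquad i\in\mathcal V, \tag{1}$$
where $x_i\in\mathbb R^n$ and $(A,B)$ is controllable. Let $\alpha$ be the largest real part of an eigenvalue of $A$. The initial states are independent and have bounded densities with bounded supports. The disturbances are unknown deterministic measurable functions with $\|w_i(t)\|\le\bar w$.

Agent $i$ measures only its own state. From it, the agent can compute its uncontrolled motion $\xi_i$, defined by $\dot\xi_i=A\xi_i+w_i$ and $\xi_i(0)=x_i(0)$. Agreement alone could be obtained by steering every agent to the origin, so we prescribe the consensus trajectory:
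$$x^*=\sum_s\omega_s\xi_s,\qquad e_i=x_i-x^*,$$
where $\omega_s\ge0$ and $\sum_s\omega_s=1$. Equal weights give average consensus, and a single nonzero weight gives leader following. Agents with $\omega_s>0$ are called *sources*. We assume that every source is the root of a spanning tree.

Let $X_j(m)\subseteq\mathcal O_j$ be the set of agents that receive the $m$-th packet of agent $j$. Like the MANSD, this model counts dropouts in packets.

**Assumption 1.** The sequences $X_1,\dots,X_N$ are independent of one another and of the initial states. The law $\mu_j$ of $X_j$ is stationary and ergodic, and every link delivers with positive probability. There is $\kappa\ge1$ such that, for all finite words $u,v$,
$$\mu_j(uv)\le\kappa\,\mu_j(u)\,\mu_j(v). \tag{2}$$

Inequality (2) holds with $\kappa=1$ for i.i.d. sequences. It also holds for hidden Markov models driven by a stationary irreducible finite chain, with $1/\kappa$ equal to the smallest stationary probability. The dropouts of $j$ are *consistent* if $X_j(m)\in\{\emptyset,\mathcal O_j\}$ almost surely.

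If $k\in X_j(m)$, the packet reaches $k$ after a delay $d_{jk}(m)\in(0,d]$. The delays are arbitrary deterministic numbers, unknown to the agents, and $d$ is any finite bound.

A *protocol* specifies the input, the event times, and the packet contents of each agent. These are causal measurable functions of time, the agent's own state, its received packets with their arrival times, and a random seed. The seed may be shared, and is independent of the initial states and dropouts. There are no acknowledgments other than ordinary packets sent over the graph.

Let $M_i(t)$ be the number of broadcasts of agent $i$ in $[0,t]$. Fix rates $0<r_i\le R_i<\infty$. A protocol is *admissible* if the events of each agent $i$ are always at least $\tau_i=1/R_i$ apart and, for all delays and disturbances,
$$\limsup_{t\to\infty}\frac{\mathbb E M_i(t)}{t}\le r_i. \tag{3}$$

The *run* up to time $t$ consists of the initial states, the seed, and the receiver sets of the packets sent up to $t$. Let $\sigma$ be a finite stopping time. By causality, an event of the run up to $\sigma$ that fixes $M_j(\sigma)=m_j$ for all $j$ involves only the first $m_j$ symbols of each $X_j$. Hence (2) gives
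$$\mathbb P\big(\text{the next symbols of }X_j\text{ form a word in }W_j\text{ for all }j\ \big|\ \text{run up to }\sigma\big)\le\kappa^N\prod_j\mu_j(W_j). \tag{4}$$
Here each $W_j$ is a set of words of equal length, which may depend on the run up to $\sigma$.

## III. Decentralized event-triggered consensus

For a stationary law $\nu$, inequality (2) and subadditivity of entropy show that $\mathrm{KL}(\nu^m\|\mu_j^m)-\ln\kappa$ is superadditive in $m$. The relative entropy rate therefore exists, and
$$h_j(\nu)=\lim_{m\to\infty}\frac{\mathrm{KL}(\nu^m\|\mu_j^m)}{m}=\sup_m\frac{\mathrm{KL}(\nu^m\|\mu_j^m)-\ln\kappa}{m}. \tag{5}$$

Let $U,Q\subseteq\mathcal V$. We think of $U$ as a set of agents that is cut off, and of $Q$ as the agents that notice nothing. For $j\notin U$, let $\mathcal P_j(U,Q)$ be the set of stationary laws $\nu$ for $X_j$ such that:

1. $X_j(m)\cap U=\emptyset$ for all $m$, almost surely;
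2. for each $i\in Q$, the *trace* $(X_j(m)\cap\mathcal A_i)_{m\ge1}$ has the same law under $\nu$ as under $\mu_j$.

With the convention $\inf\emptyset=\infty$, define
$$D_j(U,Q)=\inf_{\nu\in\mathcal P_j(U,Q)}h_j(\nu),\qquad \rho_j(Q)=\begin{cases}r_j,&j\in Q,\\ R_j,&j\notin Q.\end{cases}$$
Let $\mathcal U_i$ be the family of sets that contain $i$ and omit at least one source. Put
$$\Gamma(U)=\min_{Q\subseteq\mathcal V}\ \sum_{j\notin U}\rho_j(Q)D_j(U,Q),\qquad \Gamma_i=\min_{U\in\mathcal U_i}\Gamma(U),\qquad \Gamma=\min_i\Gamma_i. \tag{6}$$

We have $0<\Gamma_i\le\infty$. Indeed, every $U\in\mathcal U_i$ is entered by some link $(j,k)$. By ergodicity, the probability that this link drops $m$ successive packets is below $1/\kappa$ for large $m$. Then (5) gives $D_j(U,Q)>0$.

The following theorem identifies the optimal exponent of each agent, and shows that one protocol approaches all of these exponents together.

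**Theorem 1.** *Consider the agents and the network of Section II under Assumption 1.*

*(a) For every admissible protocol, every choice of delays, and zero disturbances,*
$$\liminf_{t\to\infty}\frac1t\ln\mathbb E\|e_i(t)\|^2\ge2\alpha-\Gamma_i,\qquad i\in\mathcal V. \tag{7}$$
*No restriction on packet size is needed.*

*(b) Let $\gamma_i>2\alpha-\Gamma_i$ be real numbers. There is an admissible protocol, with packets from a finite alphabet, such that*
$$\begin{aligned}\mathbb E\|e_i(t)\|^2&\le Ce^{\gamma_it}&&\text{for all }i,\text{ if }\bar w=0,\\ \mathbb E\|e_i(t)\|^2&\le C&&\text{for all }i\text{ with }\gamma_i<0,\text{ if }\bar w>0.\end{aligned} \tag{8}$$
*The protocol and $C$ may depend on the problem data and on the $\gamma_i$, but not on $t$ or on the particular delays and disturbances.*

*In particular, without disturbances, mean-square convergence of all agents to $x^*$ is achievable if $2\alpha<\Gamma$ and impossible if $2\alpha>\Gamma$.*

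*Proof.* The first three steps prove (a), and the remaining steps prove (b).

*Choose the outage:* We may assume $\Gamma_i<\infty$. Fix $U\in\mathcal U_i$ and $Q$ attaining the minimum in (6), and write $D_j=D_j(U,Q)<\infty$ for $j\notin U$.

The infimum $D_j$ is attained by an ergodic law. To see this, note that $h_j$ is lower semicontinuous by (5). It is also affine, because the entropy of a mixture of two laws differs from the mixture of their entropies by at most $\ln2$. The set $\mathcal P_j(U,Q)$ is compact and convex. It is a face of the set of stationary laws, since the prescribed trace laws are ergodic and hence extreme. The minimizers therefore form a nonempty compact face. By the Krein–Milman theorem this face has an extreme point $\nu_j$, which is ergodic.

Let $\tilde{\mathbb P}$ be obtained from $\mathbb P$ by replacing $\mu_j$ with $\nu_j$ for every $j\notin U$. Define
$$\Lambda_j(m)=\ln\frac{\nu_j(X_j(1)\cdots X_j(m))}{\mu_j(X_j(1)\cdots X_j(m))}.$$
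This is finite $\tilde{\mathbb P}$-almost surely, by (5). Apply the Shannon–McMillan–Breiman theorem to the numerator. Apply Kingman's theorem to $\ln(\kappa\mu_j(X_j(1)\cdots X_j(m)))$, which is subadditive by (2). These theorems [21] state that each logarithm, divided by $m$, converges almost surely to the limit of its normalized expectation. Thus $\Lambda_j(m)/m\to D_j$.

Given $\varepsilon\in(0,1)$, we can therefore choose $c\ge0$ so that
$$G=\{\Lambda_j(m)\le(D_j+\varepsilon)m+c\ \text{ for all }m\ge0,\ j\notin U\}$$
satisfies $\tilde{\mathbb P}(G)\ge1-\varepsilon$.

*Analyze the agents during the outage:* The behavior of agent $j$ is determined by the initial states, the seed, and the traces of the dropout sequences on $\mathcal A_j$. If $j\in Q$, these have the same joint law under $\mathbb P$ and $\tilde{\mathbb P}$, by condition 2 and independence across senders. So (3) also holds for $j$ under $\tilde{\mathbb P}$. For $j\notin Q$ we use $M_j(t)\le R_jt+1$. In both cases,
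$$\tilde{\mathbb E}M_j(t)\le\rho_j(Q)t+o(t). \tag{9}$$

Let $s\notin U$ be a source. Under $\tilde{\mathbb P}$ no packet enters $U$ from outside, so $x_i(t)$ does not depend on $x_s(0)$. Conditionally on the other initial states, the seed, and all dropout sequences, we thus have
$$e_i(t)=y-\omega_se^{At}x_s(0)$$
for a fixed vector $y$. Project on a leading left singular vector of $e^{At}$, and use $\|e^{At}\|\ge e^{\alpha t}$. This gives
$$\|e_i(t)\|\ge\omega_se^{\alpha t}\,|y'-v^{\mathsf T}x_s(0)|$$
for a scalar $y'$ and a unit vector $v$. The density of $v^{\mathsf T}x_s(0)$ is bounded uniformly in $v$, and $\ln|z|$ is integrable on $[-1,1]$. Since $G$ depends only on the dropout sequences,
$$\tilde{\mathbb E}\big[\ln\|e_i(t)\|^2\mid G\big]\ge2\alpha t-C. \tag{10}$$

*Change the measure:* Sum over the possible values of the $M_j(t)$ and over the words used up to time $t$. By causality,
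$$\mathbb E\|e_i(t)\|^2\ge\tilde{\mathbb E}\Big[\|e_i(t)\|^2\exp\Big(-\sum_{j\notin U}\Lambda_j(M_j(t))\Big)\Big].$$
Restrict the right side to $G$ and apply Jensen's inequality conditionally on $G$. Using (9) and (10), we obtain
$$\ln\mathbb E\|e_i(t)\|^2\ge2\alpha t-\frac{t}{1-\varepsilon}\sum_{j\notin U}\rho_j(Q)(D_j+\varepsilon)-o(t).$$
Letting $t\to\infty$ and then $\varepsilon\to0$ proves (7).

*Test the dropout statistics:* Fix a block length $k$. Call a word of sender $j$ *typical for $i$* if the empirical distribution of the overlapping $k$-blocks of its trace on $\mathcal A_i$ is within total variation distance $1/k$ of the corresponding distribution under $\mu_j$. Let $W_j^{k,m}(U,Q)$ be the set of words of length $m$ that miss $U$ and are typical for every $i\in Q$.

We claim that, for every real $D'<D_j(U,Q)$, all sufficiently large $k$, and all $m\ge k^2$,
$$\mu_j\big(W_j^{k,m}(U,Q)\big)\le e^{-mD'}. \tag{11}$$

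Suppose that (11) fails along a sequence with $k\to\infty$ and $m\ge k^2$. Let $\pi$ be $\mu_j^m$ conditioned on $W_j^{k,m}(U,Q)$. Then $\mathrm{KL}(\pi\|\mu_j^m)<mD'$.

For fixed $l$, let $\bar\pi^l$ be the law under $\pi$ of a subword of length $l$ at a uniformly chosen position. Along a diagonal subsequence, $\bar\pi^l\to\nu^l$ for every $l$, where $\nu$ is a stationary law. This law misses $U$. For $i\in Q$, the trace of $\bar\pi^l$ on $\mathcal A_i$ is within $1/k+k/(m-k)$ of that of $\mu_j^l$. Hence $\nu\in\mathcal P_j(U,Q)$.

Cut a word into consecutive blocks of length $l$ and at most two shorter end pieces. By (2) and subadditivity of entropy,
$$\mathrm{KL}(\pi\|\mu_j^m)\ge\sum_{\text{blocks}}\big[\mathrm{KL}(\pi_{\text{block}}\|\mu_j^l)-\ln\kappa\big]-\ln\kappa.$$
Average over the $l$ possible offsets and use convexity of relative entropy:
$$mD'>\frac{m-l+1}{l}\big[\mathrm{KL}(\bar\pi^l\|\mu_j^l)-\ln\kappa\big]-\ln\kappa.$$
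In the limit, $\mathrm{KL}(\nu^l\|\mu_j^l)-\ln\kappa\le lD'$ for every $l$. By (5), $h_j(\nu)\le D'<D_j(U,Q)$. This contradiction proves (11).

*Define the events:* Choose $b_i\in(0,\Gamma_i)$ and $\varepsilon\in(0,1/2)$ so that
$$2(\alpha+\varepsilon)-(1-2\varepsilon)b_i<\gamma_i\quad\text{for all }i, \tag{12}$$
and choose $b_i'\in(b_i,\Gamma_i)$. Next choose rates $0<r_j'<r_j$ and finite numbers $D_j'(U,Q)\ge0$, each either zero or smaller than $D_j(U,Q)$, such that
$$\sum_{j\notin U}\rho_j'(Q)D_j'(U,Q)\ge b_i'\qquad\text{for all }i,\ U\in\mathcal U_i,\ Q\subseteq\mathcal V. \tag{13}$$
Here $\rho_j'$ is $\rho_j$ with $r_j'$ in place of $r_j$. Fix $k$ so that (11) holds for all the numbers $D_j'(U,Q)$; it is trivial for those equal to zero. Fix an integer $K$ with $(K-3N)b_i'>Kb_i$ for all $i$. The last parameter $\Theta$ will be taken large.

Divide time into *frames* of length $T=K\Theta$, and each frame into $K$ *epochs* of length $\Theta$. During an epoch each agent is either *quiet* or *alert*. Agent $j$ uses the period $1/r_j'$ when quiet and $\tau_j$ when alert. Measured from the start of the epoch, it broadcasts at the positive multiples of its period that are smaller than $\Theta-d$. Thus the minimum inter-event times are respected, and every delivered packet arrives within its own epoch.

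At the start of a frame each source issues one *message* from a finite alphabet, to be specified later. At the end of an epoch each agent writes a *report*, which states how many packets it sent and which packets it received in that epoch. Every packet carries:

- the identity of the sender and the packet's sequence number within the epoch;
- all messages of the current frame that the sender holds;
- all reports on the preceding epoch that the sender holds.

These contents belong to a finite alphabet.

An epoch is typical for $i$ if the word used by every sender in that epoch is typical for $i$. Agent $i$ can check this from the reports of its ancestors, because senders outside $\mathcal A_i$ have empty traces on $\mathcal A_i$.

All agents start each frame quiet. At the end of epoch $a+1$, for $1\le a\le K-2$, agent $i$ checks that it holds the reports of all its ancestors on epoch $a$, and that this epoch was typical for $i$. If either check fails, it is alert for the rest of the frame.

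*Average rate:* The following estimates hold conditionally on the run up to the start of the frame. As $\Theta\to\infty$, every agent sends arbitrarily many packets per epoch. By (4) and the ergodic theorem, the probability that some epoch of the frame is atypical for some agent tends to zero uniformly.

Split each epoch into $N$ equal windows. If in every window every link delivers a packet sent in that window, then each report reaches all agents of which its author is an ancestor. By (4) and ergodicity, the probability that this fails also tends to zero uniformly.

Hence the probability that any agent becomes alert in the frame is $o(1)$. The expected number of broadcasts of $j$ in the frame is at most $(r_j'+o(1))T$. So (3) holds for large $\Theta$.

*Analyze packet losses:* Fix an agent $i$. Call an epoch *blocked* if, for some $U\in\mathcal U_i$, no packet of that epoch enters $U$ from outside. Say that the frame *fails* if $i$ lacks the message of some source at its end.

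Consider the set of agents that lack a given message at the start of an epoch. As long as this set contains $i$, it belongs to $\mathcal U_i$, so it shrinks in every epoch that is not blocked. A failed frame therefore has fewer than $N$ epochs that are not blocked.

Call an epoch *exceptional* if it is atypical for some agent that is quiet during it. An agent is alert from the second epoch after its first atypical epoch onward. A frame therefore has at most $2N$ exceptional epochs. It follows that a failed frame has at least $K-3N$ epochs that are blocked and not exceptional.

Consider such an epoch, with blocked set $U$, and let $Q$ be the set of agents for which it is typical. Then $Q$ contains every quiet agent. Hence each sender $j\notin U$ uses a word of length $m_j\ge\rho_j'(Q)\Theta-c$, and this word lies in $W_j^{k,m_j}(U,Q)$.

The modes, and hence the $m_j$, are determined at the start of the epoch. Take a union bound over $U\in\mathcal U_i$ and over the sets $Q$ containing all quiet agents. By (4), (11), and (13), the conditional probability that an epoch is blocked and not exceptional is at most $Ce^{-b_i'\Theta}$, with $C$ independent of $\Theta$. Therefore, for large $\Theta$,
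$$\mathbb P(\text{the frame fails for }i\mid\text{run up to its start})\le2^K\big(Ce^{-b_i'\Theta}\big)^{K-3N}\le e^{-b_iT}. \tag{14}$$
Fix $\Theta$ so large that also $e^{\varepsilon b_iT}\ge2$ for all $i$. None of these choices depends on the size of the message alphabet.

*Encode the trajectories:* Number the frames $f=0,1,\dots$. If $\bar w>0$, let $\Delta_f=1$. If $\bar w=0$, let $\Delta_f=e^{-\beta fT}$, where $\beta>0$ and $-2\beta<\min_i\gamma_i$. Choose $L$ so that all initial states have norm at most $L$ and
$$\|e^{AT}\|\Delta_{f-1}+\bar w\int_0^T\|e^{Au}\|\,du\le L\Delta_f,\qquad f\ge1.$$
Cover the ball of radius $L$ by unit balls with centers $v_1,\dots,v_q$. By induction, source $s$ can choose at time $fT$ a symbol $y_f\in\{1,\dots,q\}$ such that
$$z_f=e^{AT}z_{f-1}+\Delta_fv_{y_f},\qquad z_{-1}=0, \tag{15}$$
satisfies $\|\xi_s(fT)-z_f\|\le\Delta_f$.

We use the following theorem of Schulman [16]. For every $q$ and $\varepsilon$, there is a map $\phi$ from finite words over $\{1,\dots,q\}$ to a finite alphabet with this property: if two words of equal length first differ at the $l$-th position from the end, then $\phi$ differs on at least $(1-\varepsilon)l$ of their last $l$ pairs of prefixes. The alphabet in [16] does not depend on the maximal word length, so one map for all lengths exists by compactness.

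The message of source $s$ in frame $f$ is $\phi(y_0\cdots y_f)$. At the end of that frame, agent $i$ selects any word of length $f+1$ that agrees with all the messages it has received from $s$. It then computes $\hat z_f$ from this word by (15).

If the first wrong symbol is the $l$-th from the end, at least $(1-\varepsilon)l$ of the last $l$ frames have failed. By (14), the probability of this is at most
$$2^le^{-(1-\varepsilon)b_iTl}\le e^{-(1-2\varepsilon)b_iTl}.$$
Summing over $l>a$ shows that $y_{f-a}$ is decoded incorrectly with probability at most $Ce^{-(1-2\varepsilon)b_iTa}$. Since $\|e^{At}\|\le Ce^{(\alpha+\varepsilon)t}$, recursion (15) and Minkowski's inequality give
$$\big(\mathbb E\|\hat z_f-\xi_s(fT)\|^2\big)^{1/2}\le C\sum_{a=0}^fe^{[\alpha+\varepsilon-(1-2\varepsilon)b_i/2]aT}\Delta_{f-a}.$$
By (12), this is at most $Ce^{\gamma_ifT/2}$ when $\bar w=0$. It is bounded when $\bar w>0$ and $\gamma_i<0$.

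*Convergence:* During frame $f+1$, agent $i$ estimates $\xi_s(t)$ by $e^{A(t-fT)}\hat z_f$. Let $\hat x_i$ be the sum of these estimates with weights $\omega_s$, and set $\hat x_i=0$ in frame $0$. Then $\hat x_i-x^*$ satisfies bounds of the form (8). Apply the input
$$u_i=F(x_i-\hat x_i), \tag{16}$$
where all eigenvalues of $A+BF$ have real part below $\min\{0,\min_i\gamma_i/2\}$. The error obeys
$$\dot e_i=(A+BF)e_i+BF(x^*-\hat x_i)+w_i-\sum_s\omega_sw_s.$$
Variation of constants and Minkowski's inequality give (8). $\square$

*Remark 1.* For i.i.d. dropouts, $\mathrm{KL}(\nu^m\|\mu_j^m)\ge m\,\mathrm{KL}(\nu^1\|\mu_j^1)$, and the i.i.d. law with marginal $\nu^1$ is feasible whenever $\nu$ is. So $D_j(U,Q)$ is the value of a finite convex program over the law of one receiver set.

*Remark 2.* The numbers $D_j(U,Q)$ do not depend on the rates. The condition $2\alpha<\Gamma$ is therefore a finite system of linear inequalities in the $r_j$ and $R_j$. The delay bound $d$ does not appear in it.

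## IV. Triggering with one counter

The protocol of Theorem 1 tests the dropout statistics. In several important cases it is enough to detect that a link has become silent.

For $j\notin U$, define
$$\ell_j(U)=\lim_{m\to\infty}-\frac1m\ln\mu_j(\text{the first }m\text{ packets miss }U).$$
This limit exists and equals $D_j(U,\emptyset)$. Indeed, (11) bounds the lower limit from below by $D_j(U,\emptyset)$. Conversely, for any $\nu$ that misses $U$, the negative logarithm above is at most $\mathrm{KL}(\nu^m\|\mu_j^m)$.

A link $(j,k)$ with $j\notin U$ is *silenced by $U$* if, almost surely, every packet of $j$ that misses $U$ also misses $k$. Every link entering $U$ is silenced. Let $H(U)$ be the set of agents $i$ such that $k\in\mathcal A_i$ for some silenced link $(j,k)$. Define
$$\Gamma^\circ(U)=\sum_{j\in H(U)\setminus U}R_j\ell_j(U)+\sum_{j\notin H(U)\cup U}r_j\ell_j(U),\qquad \Gamma_i^\circ=\min_{U\in\mathcal U_i}\Gamma^\circ(U). \tag{17}$$

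**Corollary 1.** *Under the assumptions of Theorem 1, $\Gamma^\circ(U)\le\Gamma(U)$ for every nonempty $U\ne\mathcal V$. Equality holds if the graph is strongly connected. It also holds if the dropouts of each sender are either consistent or independent across its links.*

*Suppose that all links have independent dropout sequences. Give link $(j,k)$ the capacity $R_j\ell_j(\{k\})$ if it lies on a directed cycle, and $r_j\ell_j(\{k\})$ otherwise. Then $\Gamma$ is the smallest total capacity entering a nonempty set that omits a source.*

*Proof.* Suppose that $Q$ contains an agent $i\in H(U)$, and let $(j,k)$ be a silenced link with $k\in\mathcal A_i$. By (5), a law with finite $h_j$ that misses $U$ also misses $k$. Such a law violates condition 2, so $D_j(U,Q)=\infty$. Only sets $Q\subseteq Q^*=\mathcal V\setminus H(U)$ can therefore give a finite sum in (6). Since $D_j(U,Q)\ge\ell_j(U)$, the inequality follows.

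For equality it suffices to show that $D_j(U,Q^*)\le\ell_j(U)$ for all $j\notin U$. If the graph is strongly connected, then $Q^*=\emptyset$ and we are done. If $j$ has no link into $U$, take $\nu=\mu_j$. If $j$ has such a link and its dropouts are consistent, all its links are silenced, and condition 2 is vacuous. If its links are independent, let $\nu$ be the law of $(X_j(m)\setminus U)_m$. This leaves the traces on $\mathcal A_i$, $i\in Q^*$, unchanged, and $h_j(\nu)=\ell_j(U)$.

Now let all links be independent, and write $\mathrm{cap}(U)$ for the capacity entering $U$. If a link entering $U$ lies on a cycle, its sender belongs to $H(U)$. Hence $\Gamma(U)\ge\mathrm{cap}(U)$.

Conversely, suppose that $\mathrm{cap}(U)<\infty$. Choose a strongly connected component $S$ that meets $U$ and is not reachable from any other component meeting $U$. Put $U'=U\cap S$. Every link entering $U'$ enters $U$. By independence, $U'$ silences only the links that enter it. The sender of such a link belongs to $H(U')$ exactly when it belongs to $S$. Thus $\Gamma(U')=\mathrm{cap}(U')\le\mathrm{cap}(U)$. $\square$

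Consider now the following protocol, with parameters $\Theta>0$ and $\bar\delta_i\ge\tau_i$. Agent $i$ keeps the counter
$$c_i(t)=\min\Big\{\lfloor t/\Theta\rfloor,\ 1+\min_{j\in\mathcal N_i}c_{ji}(t)\Big\},$$
where $c_{ji}(t)$ is the largest counter value received from $j$, initially zero. The inner minimum is $\infty$ if $\mathcal N_i=\emptyset$. Starting with an event at time zero, the events of agent $i$ are generated by
$$t_{k_i+1}=\min\big\{t\ge t_{k_i}+\tau_i\ :\ c_i(t)<\lfloor t/\Theta\rfloor\ \text{ or }\ t=t_{k_i}+\bar\delta_i\big\}. \tag{18}$$
Evaluating this rule requires only the clock and the list $\mathcal N_i$.

A packet carries the counter and the newest time-stamped sample of each source's motion $\xi_s$ that the sender holds. A source always sends its current value. Each agent propagates its newest samples by $e^{At}$, uses zero for missing samples, forms the weighted sum $\hat x_i$, and applies (16).

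**Theorem 2.** *Under the assumptions of Theorem 1, let $\gamma_i>2\alpha-\Gamma_i^\circ$. Take each $\bar\delta_i>1/r_i$ sufficiently close to $1/r_i$. Then protocol (18), with real-valued packets, satisfies (8) for every $\Theta>0$, and it is admissible for all sufficiently large $\Theta$. In the equality cases of Corollary 1 it therefore approaches the optimal exponents.*

*Proof.* Fix $0<b<b'<\Gamma_i^\circ$ with $2\alpha-b<\gamma_i$. By the choice of the $\bar\delta_j$, we may replace $r_j$ by $1/\bar\delta_j$ in (17) and retain $b'<\Gamma_i^\circ$.

*Analyze packet losses:* Fix a source $s\ne i$ and a time $t_0$. For $t\ge t_0$, let $U(t)$ be the set of agents other than $s$ that hold no sample of $\xi_s$ stamped $t_0$ or later. This set only shrinks. Until it loses $i$, it passes through fewer than $N$ phases, on each of which it is a fixed member of $\mathcal U_i$.

Suppose that a phase with set $U$ begins at time $\sigma$ and lasts longer than $y$. Every packet sent from outside $U$ during $(\sigma,\sigma+y-d]$ misses $U$. Almost surely, none of these packets is delivered on a silenced link. Until time $\sigma+y-d$, the receiver of a silenced link therefore has a counter of at most $\lfloor\sigma/\Theta\rfloor+1$.

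Counters are nondecreasing, and $c_k\le c_j+1$ on every link $(j,k)$. Hence all agents of $H(U)$ have counters of at most $\lfloor\sigma/\Theta\rfloor+N$ until that time. By (18), they broadcast at their peak rates from time $\sigma+(N+1)\Theta$ to time $\sigma+y-d$.

Thus the first $R_jy-c$ packets after $\sigma$ of each $j\in H(U)\setminus U$ miss $U$. So do the first $y/\bar\delta_j-c$ packets of every other $j\notin U$. By (4) and (17), the conditional probability of this is at most $Ce^{-b'y}$.

The duration of each phase therefore has a bounded conditional exponential moment of order $b$. Multiplying these bounds over the phases and applying Markov's inequality gives
$$\mathbb P\big(i\in U(t_0+a)\big)\le Ce^{-ba}, \tag{19}$$
uniformly in $t_0$.

*Convergence:* At time $t$, the error of agent $i$ in estimating $\xi_s$ is at most
$$C\|e^{At}\|\,\mathbf 1\{\text{no sample is held}\}+\bar w\int_0^t\|e^{Aa}\|\,\mathbf 1\{\text{no sample stamped }t-a\text{ or later is held}\}\,da.$$
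By (19) and Minkowski's inequality, $\hat x_i-x^*$ satisfies bounds of the form (8). The last step of the proof of Theorem 1 transfers them to $e_i$.

*Average rate:* Let $J_m=m-\min_ic_i(m\Theta)$. Then $J_0=0$ and $0\le J_{m+1}\le J_m+1$.

Suppose that, in each half of $(m\Theta,(m+1)\Theta]$, every link delivers a packet sent in that half. Each half then raises the smallest counter by one, unless it is limited by the clock. Thus $J_{m+1}\le\max\{J_m-1,0\}$. By (4), ergodicity, and the bound $\bar\delta_j$ on the inter-event times, this supposition fails with probability at most some $\eta(\Theta)$ that tends to zero as $\Theta\to\infty$. Consequently,
$$\mathbb EJ_{m+1}\le\mathbb EJ_m-\mathbb P(J_m>0)+2\eta(\Theta).$$
Summing shows that the running averages of $\mathbb P(J_m>0)$ are at most $2\eta(\Theta)$. If $J_m=0$, the first condition in (18) is false throughout $[m\Theta,(m+1)\Theta)$. The average rate of agent $i$ is therefore at most
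$$1/\bar\delta_i+2\eta(\Theta)(R_i+1/\Theta),$$
which is below $r_i$ for large $\Theta$. $\square$

*Remark 3.* Suppose that the event times of each agent depend only on time, the seed, and its own motion $\xi_j$. Then (9) holds with $r_j$ for every $j$, even when $Q=\emptyset$. So (7) holds with $\Gamma_i$ replaced by $\min_{U\in\mathcal U_i}\sum_{j\notin U}r_j\ell_j(U)$. Periodic broadcasting approaches this bound, by the error estimate of Theorem 2 with $\tau_j=\bar\delta_j=1/r_j$. For independent Bernoulli links and equal rates, this recovers the cut condition of [13]. The difference between this quantity and (6) is the exact gain in exponent from event triggering.

*Remark 4.* If every link has a finite MANSD, then $\Gamma=\infty$. Under Assumption 1, consensus is then achievable for every controllable pair $(A,B)$, every delay bound, and all positive rates.

## V. Average consensus

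Let $\omega_s=1/N$ for all $s$. Every agent is now a source, so the graph is strongly connected. Running sums are known to give the exact average over lossy links without acknowledgments [22]. The next corollary gives the best possible exponent for this task.

**Corollary 2.** *Let the graph be strongly connected, let Assumption 1 hold, and let $\bar w=0$. For average consensus,*
$$\inf_{\text{admissible protocols}}\ \limsup_{t\to\infty}\frac1t\ln\max_i\mathbb E\|e_i(t)\|^2=2\alpha-\min_{\emptyset\ne U\subsetneq\mathcal V}\ \sum_{j\notin U}\frac{\ell_j(U)}{\tau_j}. \tag{20}$$
*This value is the same for all positive average rates $r_j\le R_j$, and it is approached by (18). It does not change if every sender is told, immediately and without error, which agents received each of its packets.*

*Proof.* Strong connectivity gives $H(U)=\mathcal V$ for every nonempty $U\ne\mathcal V$. Equation (20) and the statement about (18) follow from Theorems 1 and 2 and Corollary 1.

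With acknowledgments, repeat the proof of Theorem 1(a) with $Q=\emptyset$. In that case (9) uses only the minimum inter-event times. The acknowledgments given to agents in $U$ reveal only their own dropout sequences, so (10) remains valid. The same lower bound follows. $\square$

For single integrators $\alpha=0$, and the minimum in (20) is the supremum of the mean-square rates of convergence to the initial average. By Remark 3, time-triggered agents obtain only the same expression with $r_j$ in place of $1/\tau_j$.

## VI. Example

Consider three agents with links $(1,2)$, $(2,1)$, and $(1,3)$, where agent 1 is the leader. Dropouts are i.i.d. over packets, and every link loses a packet with probability $p\in(0,1)$. With probability $\chi$, the two links of the leader share the same outcome; otherwise their outcomes are independent. Thus $\chi=1$ is the consistent case. Agent 3 cannot send anything back.

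If $2\in U$, only $Q=\emptyset$ gives a finite value in (6). The smallest such value is $R_1\ln(1/p)$. For $U=\{3\}$, the choice $Q=\emptyset$ gives this value again.

The only competing choice is $U=\{3\}$ with $1\in Q\subseteq\{1,2\}$. Agent 3 must then lose every packet while agent 2 continues to lose a fraction $p$. By Remark 1, the cost per packet is
$$D(\chi)=p\ln\frac1{p+\chi(1-p)}+(1-p)\ln\frac1{p(1-\chi)}.$$
Therefore
$$\Gamma=\min\{R_1\ln(1/p),\ r_1D(\chi)\}.$$

Take $\alpha=1$, $p=0.2$, and $R_1=10$. The critical average rate of the leader is $2/D(\chi)$:

| $\chi$ | 0 | 0.5 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|
| Event-triggered | 1.243 | 1.029 | 0.636 | 0.402 | 0 |
| Time-triggered | 1.243 | 1.243 | 1.243 | 1.243 | 1.243 |

With independent dropouts, no trigger has a lower critical rate than periodic broadcasting. With consistent dropouts, any positive average rate is enough, because the reports of agent 2 reveal the losses of agent 3. The approach to this case is only logarithmic in $1-\chi$. When one percent of the packets have independent outcomes, about a third of the periodic rate is already necessary.

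For $0<\chi<1$, Theorem 2 guarantees only $\Gamma_3^\circ=r_1\ln(1/p)$, and the improvement in the table comes from the test in Theorem 1. If a link $(3,1)$ with any positive delivery probability is added, the graph becomes strongly connected and the critical average rate is zero for every $\chi$.

## VII. Conclusions

For controllable linear agents and dropouts satisfying Assumption 1, we determined the optimal mean-square exponent for tracking a prescribed consensus trajectory under peak and average rate constraints. On strongly connected graphs it depends on the peak rates alone, and acknowledgments do not improve it. On other graphs it can depend on the average rates and on the correlation between the receivers of a broadcast, as given by (6).

The results concern exponents and boundedness. The constants in (8) are not optimized, and the packet alphabet in Theorem 1 depends on the distance to the limit. The boundary case $2\alpha=\Gamma$, the optimal exponent for a fixed packet size, and dropouts caused by collisions between senders remain open.
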